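\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}\newtheorem{oss}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Sharp delay thresholds for the semiconcavity\\ of the minimum time functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum time functional $T$ of a control system with delay $\tau$ and compact target. The dynamics is bounded by $M$, $L$-Lipschitz and locally $C^{1,1}$ in the state. Under a Petrov condition with constant $\mu$ and semiconcavity of the distance from the target, Continelli and Pignotti proved that $T$ is semiconcave on the reachable $M$-Lipschitz histories ending outside the target if $L\tau<\mu/(6M)$. We prove this for $L\tau<\mu/M$, also for general hereditary dynamics, and extend the estimate to an open set of continuous histories. For targets with the interior sphere property and $L\tau\le 1/e$, we show that semiconcavity holds on a relatively open dense set of reachable Lipschitz histories ending outside the target, with no controllability assumption. For every $0<\mu<M$ these results are optimal, endpoints included. Semiconcavity can fail when $L\tau\ge\mu/M$, and it can fail throughout an open set when, in addition, $L\tau>1/e$.
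\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K35, 49L20, 49N60

\section{Introduction}

For a control system $y'=f(y,u)$ in $\R^n$ and a closed target $\K$, the minimum time function assigns to each point the least time needed to drive it to $\K$. Cannarsa and Sinestrari \cite{CS1} showed that this function is semiconcave when the data are regular and the Petrov controllability condition holds; see also \cite{CPS,CS2}. When the Petrov condition is weakened to continuity of the value function, and the target has the interior sphere property, semiconcavity survives outside a closed null set \cite{CN,N,CMN}.

Much less is known for the delayed system
\begin{equation}\label{point}
\begin{cases}y'(t)=f(y(t-\tau),u(t)),& t\ge0,\\ y(s)=x(s),& s\in[-\tau,0],\end{cases}
\end{equation}
whose minimum time $T$ is a functional of the history $x\in C([-\tau,0];\R^n)$. Let $M$ be a bound for $f$, $L$ a Lipschitz constant of $f$, and $\mu\le M$ the Petrov constant. Continelli and Pignotti \cite[Theorem 4.1]{CP} proved that $T$ is semiconcave on the reachable $M$-Lipschitz histories with $x(0)\notin\K$, provided that $f$ is locally $C^{1,1}$ in the state, the distance from the compact target is semiconcave outside its interior, and
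$$L\tau<\frac{\mu}{6M}.$$
For finite horizon problems with delay there is a well developed Hamilton--Jacobi theory (see e.g.\ \cite{Pl,GP}), and semiconcavity has recently been obtained for state-dependent delays in \cite{J}. For the minimum time problem with delay we know of no semiconcavity result beyond \cite{CP}.

The purpose of this paper is to find how large the delay may be. There are two thresholds.

The first is $\mu/M$. Keeping the other hypotheses of \cite{CP}, we prove semiconcavity whenever $L\tau<\mu/M$ (Theorem \ref{main}). The dynamics may depend on the whole past segment of the trajectory, so multiple and distributed delays are included. Our estimate holds on an open subset of $C([-\tau,0];\R^n)$. In particular, $T$ is semiconcave on the set of all reachable continuous histories ending at distance greater than $M\tau$ from $\K$.

The second is $1/e$. If $L\tau\le1/e$ and $\K$ has the interior sphere property, the same estimate holds near every point of an open dense subset of the reachable histories with $x(0)\notin\K$. The exceptional set is Lebesgue null in each slice $\{x+c:c\in\R^n\}$ (Theorem \ref{generic}). Here neither the Petrov condition nor the continuity of $T$ is assumed. Since $\mu/(6M)\le1/6$, this range also strictly contains that of \cite{CP}.

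For all $0<\mu<M$ we give counterexamples of the form \eqref{point} in the remaining ranges (Theorems \ref{ex1} and \ref{ex2}). Under the Petrov and interior sphere conditions, the behaviour of $T$ on reachable $M$-Lipschitz histories with $x(0)\notin\K$ is thus as follows.
\begin{center}
\begin{tabular}{ll}
$L\tau<\mu/M$: & semiconcave everywhere;\\
$\mu/M\le L\tau\le1/e$: & semiconcave on an open dense set, but not always everywhere;\\
all other cases: & possibly nowhere semiconcave in some open set.
\end{tabular}
\end{center}

Our methods have several sources. Theorem \ref{main} uses the iteration and the time doubling of \cite{CS1}, which were adapted to delays in \cite{CP}. The factor $6$ disappears because we use all of the controllability margin and compare only endpoints of actual trajectories, whereas \cite{CP} passes through reflected histories with Lipschitz constant $3M$. Theorem \ref{generic} uses the level set description of minimum times (see e.g.\ \cite{BFZ}). Its splitting into transversal and non-transversal data corresponds to the role of singular trajectories in undelayed problems (see e.g.\ \cite{ACS}). The constant $1/e$ is the classical one from oscillation theory and from the Ryabov--Driver theory of small delays \cite{GL,D}. Above it, a delay equation can erase a component of the initial datum in finite time, as in the pointwise degeneracy studied by Popov \cite{Po}. Our last counterexample is built on this effect.

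Sect.~2 contains notation, hypotheses and basic estimates. Sects.~3 and 4 establish Lipschitz continuity and semiconcavity for $L\tau<\mu/M$. Sect.~5 treats the range $L\tau\le1/e$, Sect.~6 gives the counterexamples, and Sect.~7 collects some final comments.

\section{Preliminaries}

Let $X=C([-\tau,0];\R^n)$, with the uniform norm $\|\cdot\|$. We identify vectors of $\R^n$ with constant functions, and write $\Lip_N$ for the set of $N$-Lipschitz elements of $X$. The modulus of continuity of $x\in X$ is
$$\omega_x(\delta)=\sup\{|x(s)-x(s')|:|s-s'|\le\delta\}.$$
It satisfies $\omega_x(k\delta)\le(k+1)\omega_x(\delta)$ and $|\omega_x-\omega_{x'}|\le2\|x-x'\|$. We write $d_\K$ for the distance from $\K$, $\mathring\K$ for the interior of $\K$, and $\K_\rho=\{d_\K<\rho\}$.

\begin{defn}
A continuous functional $v:E\to\R$, $E\subseteq X$, is \emph{semiconcave} if each compact convex $Q\subseteq E$ admits a constant $c_Q$ with
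$$v(x+h)+v(x-h)-2v(x)\le c_Q\|h\|^2\qquad\text{whenever }x\pm h\in Q.$$
\end{defn}

\subsection{The minimum time problem with time delay}

With the notation $y_t(s)=y(t+s)$, $s\in[-\tau,0]$, we study the system
\begin{equation}\label{CS}
y'(t)=F(y_t,u(t))\quad(t\ge0),\qquad y_0=x\in X,
\end{equation}
where the control $u:[0,\infty)\to U$ is measurable. System \eqref{point} is the case $F(x,u)=f(x(-\tau),u)$. We use the following hypotheses.
\begin{itemize}
\item[$(H_1)$] $F:X\times U\to\R^n$ is continuous, $|F|\le M$, and $|F(x,u)-F(x',u)|\le L\|x-x'\|$, with $M,L>0$.
\item[$(H_2)$] $U\subset\R^m$ and $\K\subset\R^n$ are nonempty and compact.
\item[$(H_3)$] $F(\cdot,u)$ is differentiable, and its derivative is Lipschitz on bounded sets, uniformly in $u$.
\item[$(H_4)$] There are $\mu,\sigma>0$ such that each $z\in\K_\sigma\setminus\K$ has a nearest point $\pi(z)\in\K$ and a value $u_z\in U$ with $F(z,u_z)\cdot(z-\pi(z))\le-\mu\, d_\K(z)$.
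\item[$(H_5)$] There are $r_0,c_0>0$ such that, whenever $z_1,z_2,\frac{z_1+z_2}2\in\K_{r_0}\setminus\mathring\K$,
$$d_\K(z_1)+d_\K(z_2)-2d_\K\Big(\frac{z_1+z_2}2\Big)\le c_0|z_1-z_2|^2.$$
\end{itemize}
The Petrov condition $(H_4)$ involves constant histories only. Hypothesis $(H_5)$ is the semiconcavity of $d_\K$ in $\R^n\setminus\mathring\K$, in the form used in the proof of \cite[Lemma 4.2]{CP}. Thus, for \eqref{point}, these are the hypotheses of \cite{CP}. In Sects.~5 and 6 we use the interior sphere property, which is the usual sufficient condition for $(H_5)$ (see \cite[Section 2.2]{CS2}):
\begin{itemize}
\item[$(H_5')$] $\K$ is a union of closed balls of a fixed radius $r>0$.
\end{itemize}

By $(H_1)$, problem \eqref{CS} has a unique global solution $y(\cdot;x,u)$; see \cite{HL}. Set
$$\theta(x,u)=\inf\{t\ge0:y(t;x,u)\in\K\},\qquad T(x)=\inf_u\theta(x,u)\in[0,+\infty],$$
$$\Rs=\{T<+\infty\},\qquad \Rs_N=\Rs\cap\Lip_N,\qquad \Rs^\K=\{x\in X:x(0)\in\K\}.$$
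We do not assume that optimal controls exist.

\begin{defn}
A history is \emph{regular} if it is the centre of an open ball $B\subset\Rs\setminus\Rs^\K$ of $X$ on which $T$ is Lipschitz and, for some $C$,
\begin{equation}\label{SC}
T(x+h)+T(x-h)-2T(x)\le C\|h\|\big(\|h\|+\omega_x(\|h\|)\big)\quad\text{whenever }x\pm h\in B.
\end{equation}
The open set of regular histories is denoted by $\Omega$.
\end{defn}

\begin{oss}\label{cover}
For every $N$, $T$ is semiconcave in $\Omega\cap\Lip_N$. Indeed, cover a compact convex subset by finitely many such balls. If $\|h\|$ is below a Lebesgue number of the cover, use \eqref{SC} and $\omega_x(\delta)\le N\delta$. Otherwise use the boundedness of $T$. Likewise, $T$ is semiconcave in any open subset of $\Omega$ where \eqref{SC} holds locally without $\omega_x$.
\end{oss}

\subsection{Estimates on trajectories}

Every trajectory starting from $x$ is $M$-Lipschitz on $[0,\infty)$. Hence, on $[-\tau,\infty)$, it has the modulus of continuity $\rho_x(\delta):=\omega_x(\delta)+M\delta$, and
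\begin{equation}\label{shift}
\|y_t-y_{t'}\|\le\rho_x(|t-t'|),\qquad t,t'\ge0.
\end{equation}
Gronwall's inequality gives
\begin{equation}\label{first}
\|y_t(\cdot;x,u)-y_t(\cdot;x',u)\|\le e^{Lt}\|x-x'\|.
\end{equation}
In the estimates below, histories and times range over bounded sets. The letter $C$ denotes constants which may depend on these sets, but not on the control.

Assume $(H_3)$, and let $y=y(\cdot;x,u)$, $y^\pm=y(\cdot;x\pm h,u)$ and $W=y^++y^--2y$. Then $W_0=0$. Adding and subtracting $2F(\frac12(y_t^++y_t^-),u(t))$, we find $|W'(t)|\le C\|y_t^+-y_t^-\|^2+L\|W_t\|$. By \eqref{first} and Gronwall's inequality,
\begin{equation}\label{second}
\|y_t^++y_t^--2y_t\|\le C\|h\|^2.
\end{equation}

\section{Local Lipschitz continuity of the value function}

Concatenation of controls gives the dynamic programming inequality
\begin{equation}\label{dpp}
T(x)\le t+T(y_t(\cdot;x,u)),\qquad t\ge0.
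\end{equation}
To measure the controllability lost through the delay, we introduce the continuous functional
$$\Theta(x)=\max_{-\tau\le s\le0}\big\{|x(s)-x(0)|+M(\tau+s)\big\}.$$
Clearly $\Theta\ge M\tau$, and $\Theta\le\max\{M,N\}\tau$ on $\Lip_N$. Moreover,
\begin{equation}\label{inv}
\Theta(y_t(\cdot;x,u))\le\Theta(x),\qquad t\ge0.
\end{equation}
Indeed, $|y(t+s)-y(t)|+M(\tau+s)$ is at most $M\tau$ if $t+s\ge0$, and at most $|x(t+s)-x(0)|+M(\tau+t+s)$ if $t+s<0$.

\begin{prop}\label{dist}
Assume $(H_1)$, $(H_2)$, $(H_4)$, and let $\Theta_0\ge M\tau$ satisfy $\gamma:=\mu-L\Theta_0>0$. If $\Theta(x)\le\Theta_0$ and $x(0)\in\K_\sigma$, then
$$T(x)\le\frac2\gamma\,d_\K(x(0)).$$
\end{prop}

\begin{proof}
Let $z=x(0)$ and $d=d_\K(z)$. We may suppose $d>0$. Let $y$ be the trajectory from $x$ with the constant control $u_z$. Since $|y(s)-z|\le\Theta_0$ for $|s|\le\tau$, we have $\|y_t-z\|\le\Theta_0$ for $0\le t\le\tau$. For these $t$, $(H_1)$ and $(H_4)$ give $y'(t)\cdot(z-\pi(z))\le-\gamma d$, and so
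$$|y(t)-\pi(z)|^2\le d^2-2\gamma dt+M^2t^2.$$
Take $t=\epsilon d$, where $\epsilon=\min\{\gamma/M^2,\tau/\sigma\}$. The right-hand side is then at most $d^2-\gamma dt$, whence
$$d_\K(y(t))\le(1-\gamma\epsilon/2)\,d.$$
By \eqref{inv} the step can be repeated from $y_t$, and so on until $\K$ is reached or indefinitely. The distances decrease geometrically, and the total time is at most $\epsilon d\sum_{j\ge0}(1-\gamma\epsilon/2)^j=2d/\gamma$. At the final time the trajectory lies in the closed set $\K$.
\end{proof}

For $L\tau<\mu/M$, define the open set
$$\A=\{x\in X:L\Theta(x)<\mu\}\cup\{x\in X:d_\K(x(0))>M\tau\}.$$
It contains $\Lip_N$ for every $N<\mu/(L\tau)$, and in particular it contains $\Lip_M$.

\begin{thm}\label{lip}
Assume $(H_1)$, $(H_2)$, $(H_4)$ and $L\tau<\mu/M$. Then $\Rs\cap\A$ is open in $X$ and $T$ is locally Lipschitz in it. Moreover, for each $x_0\in\A$ there are a ball $B$ centred at $x_0$ and $\sigma_0,C_0>0$ such that, for all controls $u$ and all $t\ge0$,
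\begin{equation}\label{finish}
T(x)\le t+C_0\,d_\K(y(t;x,u))\qquad\text{if }x\in B\text{ and }y(t;x,u)\in\K_{\sigma_0}.
\end{equation}
\end{thm}

\begin{proof}
If $L\Theta(x_0)<\mu$, choose $B$ with $L\sup_B\Theta<\mu$. Then \eqref{finish} follows from \eqref{dpp}, \eqref{inv} and Proposition \ref{dist}. Otherwise, choose $B$ and $\sigma_0\le\sigma$ so that $d_\K(x(0))\ge M\tau+\sigma_0$ on $B$. Now $y(t)\in\K_{\sigma_0}$ forces $t>\tau$, hence $\Theta(y_t)=M\tau$, and \eqref{finish} follows in the same way.

Let $x,x'\in B$ with $x\in\Rs$ and $e^{LT(x)}\|x-x'\|<\sigma_0$. Apply \eqref{finish} to $x'$ at time $\theta(x,u)$, along a minimizing sequence of controls for $x$. By \eqref{first},
$$T(x')\le T(x)+C_0e^{LT(x)}\|x-x'\|.$$
If $x_0\in\Rs$, the choice $x=x_0$ shows that $T$ is bounded near $x_0$. The inequality then applies to all pairs in a smaller ball, which proves the Lipschitz bound.
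\end{proof}

\section{Semiconcavity of the value function}

Our first main result is the following.

\begin{thm}\label{main}
Assume $(H_1)$--$(H_5)$ and $L\tau<\mu/M$. Then every history in $(\Rs\cap\A)\setminus\Rs^\K$ is regular. In particular, $T$ is semiconcave in $\Rs_M\setminus\Rs^\K$, and also in $\Rs_N\setminus\Rs^\K$ for every $N<\mu/(L\tau)$.

Furthermore, $T$ is semiconcave in the open set $\{x\in\Rs\cap\A:T(x)>\tau\}$, which contains every $x\in\Rs$ with $d_\K(x(0))>M\tau$.
\end{thm}

The proof rests on an estimate for controls which are slowed down after a time $a\ge0$. Put $u^a(s)=u(s)$ for $s\le a$, and $u^a(s)=u(\frac{s+a}2)$ for $s>a$.

\begin{lem}\label{double}
Assume $(H_1)$--$(H_3)$. For $0\le\delta\le t$ and $a=t-\delta$,
$$|y(t+\delta;x+h,u^a)+y(t-\delta;x-h,u)-2y(t;x,u)|\le C\big(\|h\|^2+\delta^2+\delta\,\omega_x(\delta)\big).$$
If $a\ge\tau$, the term containing $\omega_x$ can be omitted.
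\end{lem}

\begin{proof}
Let $y,y^\pm$ be as in \eqref{second}, and let $w=y(\cdot;x+h,u^a)$, so that $w_a=y_a^+$. The vector to be estimated equals
$$y^+(a)+y^-(a)-2y(a)+2\int_a^t\big[F(w_{2s-a},u(s))-F(y_s,u(s))\big]\,ds.$$
For $a\le s\le t$, we apply \eqref{shift} to the trajectories starting from $y_a^+$ and $y_a$. Together with \eqref{first}, this gives
$$\|w_{2s-a}-y_s\|\le\rho_{y_a^+}(2\delta)+\|y_a^+-y_a\|+\rho_{y_a}(\delta)\le C\big(\|h\|+\delta+\omega_{y_a}(\delta)\big).$$
Now $\omega_{y_a}(\delta)\le\omega_x(\delta)+M\delta$ in general, and $\omega_{y_a}(\delta)\le M\delta$ if $a\ge\tau$. The claim follows from $(H_1)$ and \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x_0\in(\Rs\cap\A)\setminus\Rs^\K$. By Theorem \ref{lip}, there is a ball $B\subset\Rs\setminus\Rs^\K$ centred at $x_0$ on which $T$ is Lipschitz and \eqref{finish} holds. The constants below do not increase when $B$ is shrunk. Let $x\pm h\in B$, $h\neq0$, and put
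$$E=\|h\|\big(\|h\|+\omega_x(\|h\|)\big).$$
Choose $u$ with $\theta:=\theta(x,u)\le T(x)+\|h\|^2$, and let $y=y(\cdot;x,u)$. Changing the sign of $h$ if needed, we assume $\theta(x-h,u)\le\theta(x+h,u)$. Set $a=\min\{\theta,\theta(x-h,u)\}$. Since $a\ge\min\{T(x),T(x-h)\}$, we have
\begin{equation}\label{gap}
0\le\theta-a\le C\|h\|.
\end{equation}
For $t\in[0,\theta]$, define $t^-=\min\{t,a\}$, $t^+=2t-t^-$ and
$$z^-(t)=y(t^-;x-h,u),\qquad z^+(t)=y(t^+;x+h,u^a),\qquad \bar z=\frac{z^++z^-}2.$$
We use \eqref{first} and \eqref{second} for $t\le a$. For $t>a$ we also use the speed bound $M$, \eqref{gap} and Lemma \ref{double}. This yields
\begin{equation}\label{close}
|z^\pm(t)-y(t)|\le C\|h\|,\qquad|\bar z(t)-y(t)|\le CE,\qquad0\le t\le\theta.
\end{equation}

Let $b\in(0,\theta]$ be the first time at which one of the curves $z^+$, $\bar z$, $y$ lies in $\K$. These curves start outside $\K$, and $z^-$ is stopped no later than its first contact with $\K$. Therefore
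\begin{equation}\label{out}
z^+(b),\ z^-(b),\ \bar z(b)\notin\mathring\K.
\end{equation}

(Case I) Suppose $z^+(b)\in\K$. We claim that $z^-(b)\in\K$. If $b>a$, then $a<\theta$, so $a=\theta(x-h,u)$ and the claim holds. If $b\le a$, then
$$a\le\theta(x-h,u)\le\theta(x+h,u)\le b\le a,$$
and the claim holds again. Hence
$$T(x+h)+T(x-h)\le b^++b^-=2b\le2T(x)+2\|h\|^2.$$

(Case II) Suppose $\bar z(b)\in\K$ or $y(b)\in\K$. By \eqref{close}, $d_\K(\bar z(b))\le CE$, and the three points in \eqref{out} lie within $C\|h\|$ of $\K$. If $B$ is small, they belong to $\K_{r_0}\cap\K_{\sigma_0}$. Then $(H_5)$ gives
$$d_\K(z^+(b))+d_\K(z^-(b))\le2d_\K(\bar z(b))+c_0|z^+(b)-z^-(b)|^2\le CE.$$
By \eqref{finish},
$$T(x+h)+T(x-h)\le b^++b^-+CE\le2T(x)+CE.$$

This proves \eqref{SC}. If $T(x_0)>\tau$, we may assume $T>\tau$ on $B$. Then $a>\tau$, and the same proof works with $E=\|h\|^2$. The remaining assertions follow from Remark \ref{cover}.
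\end{proof}

\begin{oss}
Where $T<\tau$, the modulus $\omega_x$ cannot be removed from \eqref{SC}, however small the delay is. Take $n=1$, $\tau<1/3$, $\K=[-1,0]$, $U=[-1,1]$ and $f(z,u)=u\ell(z)$. Here $\ell$ is smooth, $1\le\ell\le3$, $|\ell'|\le1$, and $\ell(z)=2+z$ for $|z|\le1/2$. For $0<\alpha<1$ and small $\epsilon>0$, let
$$x(s)=x_*-\epsilon\sgn(s+\tau/2)\,|s+\tau/2|^\alpha,$$
with $x_*$ near $\tau/(1-\tau/2)$ chosen so that $T(x)=\tau/2$. For small $|c|$, the time $t(c)=T(x+c)$ solves $x(0)+c=\int_0^{t(c)}(2+c+x(s-\tau))\,ds$. Hence
$$t'(c)=\frac{1-t(c)}{2+c+x(t(c)-\tau)},$$
and $t'(c)-t'(-c)\ge kc^\alpha$ for some $k>0$ and all small $c>0$. So $t(c)+t(-c)-2t(0)$ is at least of order $c^{1+\alpha}$, which is the order of $c\,\omega_x(c)$.
\end{oss}

\section{Semiconcavity without controllability}

We now drop the Petrov condition. Let $\Sigma=\Rs\setminus(\Rs^\K\cup\Omega)$ be the set of exceptional histories.

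\begin{thm}\label{generic}
Assume $(H_1)$--$(H_3)$, $(H_5')$ and $L\tau\le1/e$. Then:
\begin{itemize}
\item[(i)] a history in $\Rs\setminus\Rs^\K$ is regular if and only if $T$ is finite and Lipschitz near it;
\item[(ii)] for every $x\in X$, the set $\{c\in\R^n:x+c\in\Sigma\}$ is Lebesgue null;
\item[(iii)] every $x\in\Sigma$ is a limit of regular histories $x+c_k$ with $c_k\in\R^n$.
\end{itemize}
Consequently, for every $N$, $T$ is semiconcave in $\Omega\cap\Lip_N$, which is relatively open and dense in $\Rs_N\setminus\Rs^\K$. It is also semiconcave in $\{x\in\Omega:T(x)>\tau\}$.
\end{thm}

Throughout this section we assume $(H_1)$--$(H_3)$ and $(H_5')$. Let $\mathcal C$ be the compact set of centres of the closed balls of radius $r$ contained in $\K$, and set
$$g(z)=\min_{p\in\mathcal C}|z-p|^2-r^2,\qquad V(t,x)=\inf_ug(y(t;x,u)),$$
$$S(x)=\inf\{t\ge0:V(t,x)\le0\}.$$
Then $\K=\{g\le0\}$, the function $g-|\cdot|^2$ is concave, and $V$ is Lipschitz on bounded sets. Hence $S:X\to[0,+\infty]$ is lower semicontinuous. We also have
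\begin{equation}\label{ST}
S\le T,\qquad\text{and}\qquad V(t,x)<0\ \Longrightarrow\ T(x)\le t.
\end{equation}
If $x\in\Rs\setminus\Rs^\K$, then $0<S(x)<\infty$ and $V(S(x),x)=0$. We call such an $x$ \emph{transversal} if
$$\limsup_{\delta\downarrow0}\frac{V(S(x)-\delta,x)}\delta>0.$$
We need four lemmas. The first two hold for any delay.

\begin{lem}\label{V}
For $|\delta|\le t$,
\begin{equation}\label{V1}
V(t+\delta,x+h)+V(t-\delta,x-h)-2V(t,x)\le C\big(\|h\|^2+\delta^2+|\delta|\,\omega_x(|\delta|)\big),
\end{equation}
and the last term can be omitted if $t-|\delta|\ge\tau$. Moreover, let $\varphi(t)=|y(t;x,u)-p|^2-r^2$ for a control $u$ and $p\in\mathcal C$. Then, for $0<\delta\le t$ and $s>0$,
\begin{equation}\label{V2}
\frac{V(t+s,x)-\varphi(t)}s\le\frac{\varphi(t)-\varphi(t-\delta)}\delta+C\rho_x(\delta+s).
\end{equation}
The same inequality holds with $V(\cdot,x)$ in place of $\varphi$.
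\end{lem}

\begin{proof}
In \eqref{V1} we may assume $\delta\ge0$, by symmetry. Given $u$, let $z^+,z^-,z$ be the three endpoints in Lemma \ref{double}. Then $|z^+-z^-|\le C(\|h\|+\delta)$ and
$$g(z^+)+g(z^-)-2g(z)\le\tfrac12|z^+-z^-|^2+C|z^++z^--2z|.$$
We apply Lemma \ref{double} and let $g(z)$ tend to $V(t,x)$.

For \eqref{V2}, let $y=y(\cdot;x,u)$ and $q=(y(t)-y(t-\delta))/\delta$. Let $w$ be the trajectory from $x$ whose control is $u$ on $[0,t]$ and equals $u(t-\delta+\lambda\delta)$ at time $t+\lambda s$, for $0<\lambda\le1$. Applying \eqref{shift} to $w$, we get
$$|w(t+s)-y(t)-sq|\le Ls\,\rho_x(\delta+s).$$
Therefore both
$$\frac{|w(t+s)-p|^2-r^2-\varphi(t)}s\qquad\text{and}\qquad\frac{\varphi(t)-\varphi(t-\delta)}\delta$$
differ from $2(y(t)-p)\cdot q$ by at most $C\rho_x(\delta+s)$. This gives \eqref{V2}. For the last assertion, use $\varphi(t-\delta)\ge V(t-\delta,x)$ and let $\varphi(t)$ tend to $V(t,x)$.
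\end{proof}

\begin{lem}\label{trans}
Every transversal history $x_0$ is regular. If $T(x_0)>\tau$, then \eqref{SC} holds near $x_0$ without $\omega_x$.
\end{lem}

\begin{proof}
Let $t_0=S(x_0)$. For some $\kappa>0$ there are arbitrarily small $\delta>0$ with $V(t_0-\delta,x_0)>2\kappa\delta$. Fix one with $\delta<t_0/2$ and $C\rho_{x_0}(2\delta)<\kappa$, where $C$ is the constant in \eqref{V2}. By continuity, there are $\eta\in(0,\delta/2)$ and a ball $B$ centred at $x_0$ such that
$$V(t,x)-V(t-\delta,x)\le-2\kappa\delta,\qquad C\rho_x(2\delta)\le\kappa$$
for $x\in B$ and $t\in I:=[t_0-\eta,t_0+\eta]$. The last assertion of Lemma \ref{V} gives
\begin{equation}\label{mono}
V(t',x)-V(t,x)\le-\kappa(t'-t),\qquad x\in B,\quad t,t'\in I,\quad t<t'.
\end{equation}
Shrink $B$ so that, for all $x\in B$, $V(\cdot,x)>0$ on $[0,t_0-\eta]$ and $V(t_0+\eta,x)<0$. Then $S(x)$ is the only zero of $V(\cdot,x)$ in $I$, and $V(\cdot,x)$ is negative immediately after it. By \eqref{ST}, $T=S$ on $B$. By \eqref{mono},
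$$\kappa|T(x)-T(x')|\le|V(T(x),x')-V(T(x),x)|\le C\|x-x'\|,\qquad x,x'\in B.$$

Now let $x\pm h\in B$, $t=T(x)$ and $d=t-T(x-h)$. Then $|d|\le C\|h\|$, and $t+d\in I$ if $B$ is small. Since $V(t,x)=V(t-d,x-h)=0$, inequality \eqref{V1} yields
$$V(t+d,x+h)\le CE,\qquad E=\|h\|\big(\|h\|+\omega_x(\|h\|)\big).$$
By \eqref{mono}, $T(x+h)\le t+d+CE/\kappa$, which is \eqref{SC}. If $t_0>\tau$ and $B$ is small, then $t-|d|>\tau$ and we can take $E=\|h\|^2$.
\end{proof}

The bound on the delay enters only through the next lemma, a nonoscillation estimate of classical type (cf.\ \cite{D,GL}).

\begin{lem}\label{sep}
If $L\tau\le1/e$, then for all $x\in X$, $c\in\R^n$, $t\ge0$ and all controls $u$,
$$|y(t;x+c,u)-y(t;x,u)|\ge e^{-t/\tau}|c|.$$
\end{lem}

\begin{proof}
Let $c\neq0$ and call the left-hand side $\ell(t)$. Then $\ell$ is Lipschitz, $\ell=|c|$ on $[-\tau,0]$, and $\ell'(t)\ge-L\max_{[t-\tau,t]}\ell$ for a.e.\ $t>0$.

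Let first $L\tau<1/e$. We claim that $e^{t/\tau}\ell(t)$ is nondecreasing. If not, let $[-\tau,t_1]$, with $t_1\ge0$, be the maximal interval starting at $-\tau$ on which it is. Then $\ell(t_1)>0$ and
$$L\max_{[t_1-\tau,t_1]}\ell\le Le\,\ell(t_1)<\ell(t_1)/\tau.$$
By continuity, $\ell'\ge-\ell/\tau$ a.e.\ in a right neighbourhood of $t_1$. This contradicts maximality.

If $L\tau=1/e$, apply the result to $\lambda F$ and let $\lambda\uparrow1$. The trajectories converge by Gronwall's inequality.
\end{proof}

\begin{lem}\label{steep}
Let $L\tau\le1/e$, and let $x\in\Rs\setminus\Rs^\K$ be non-transversal. Then there is $\xi\in\{\pm e_1,\dots,\pm e_n\}$ such that, for each $N>0$ and all sufficiently small $\lambda>0$,
$$V(S(x)-N\lambda,x+\lambda\xi)<0.$$
For these $\lambda$ we thus have
\begin{equation}\label{slope}
S(x+\lambda\xi)\le T(x+\lambda\xi)\le S(x)-N\lambda\le T(x)-N\lambda.
\end{equation}
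\end{lem}

\begin{proof}
Let $t_0=S(x)$, $s_k\downarrow0$ and $t_k=t_0-s_k$. Since $0<V(t_k,x)=o(s_k)$, there are controls $u_k$ and points $p_k\in\mathcal C$ such that the functions
$$\varphi_k(t,c)=|y(t;x+c,u_k)-p_k|^2-r^2$$
satisfy $0<\varphi_k(t_k,0)=o(s_k)$. Fix $\delta\in(0,t_0/2)$. We apply \eqref{V2} with $t=t_k$ and $s=s_k$. Since $V(t_0,x)=0$, for large $k$ we obtain
\begin{equation}\label{flat}
\varphi_k(t_k-\delta,0)\le\Big(1+\frac\delta{s_k}\Big)\varphi_k(t_k,0)+C\delta\rho_x(\delta).
\end{equation}
The first term on the right tends to $0$.

By \eqref{second}, the components of $Y_k(c)=y(t_k;x+c,u_k)$ are both semiconcave and semiconvex for $|c|<1$, uniformly in $k$. They are therefore $C^{1,1}$, with uniform bounds \cite[Section 3.3]{CS2}. By Lemma \ref{sep}, all singular values of $DY_k(0)$ are at least $e^{-t_0/\tau}$. Since $|Y_k(0)-p_k|>r$, it follows that
$$|\nabla_c\varphi_k(t_k,0)|\ge2re^{-t_0/\tau}.$$
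Put $\beta=2re^{-t_0/\tau}/\sqrt n$. Along a subsequence, chosen independently of $\delta$, there is a fixed $\xi\in\{\pm e_i\}$ with
$$\varphi_k(t_k,\lambda\xi)-\varphi_k(t_k,0)\le-\beta\lambda+C\lambda^2,\qquad0<\lambda<1.$$
By $(H_1)$ and \eqref{first}, $|\partial_t\varphi_k(t,c)-\partial_t\varphi_k(t,0)|\le C|c|$ for a.e.\ $t$. Hence
$$V(t_k-\delta,x+\lambda\xi)\le\varphi_k(t_k-\delta,\lambda\xi)\le\varphi_k(t_k-\delta,0)-\beta\lambda+C\lambda(\lambda+\delta).$$
Using \eqref{flat} and letting $k\to\infty$, we find
$$V(t_0-\delta,x+\lambda\xi)\le-\beta\lambda+C\delta\rho_x(\delta)+C\lambda(\lambda+\delta).$$
For $\delta=N\lambda$ the right-hand side is $-\beta\lambda+o(\lambda)$. Finally, \eqref{slope} follows from \eqref{ST}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Transversal histories are regular by Lemma \ref{trans}. By \eqref{slope}, $T$ is not Lipschitz near a non-transversal one. This proves (i), and shows that $\Sigma$ is the set of non-transversal histories.

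For (ii), fix $x$ and put $s(c)=S(x+c)$. By \eqref{slope}, the set in question is contained in the union over $\xi\in\{\pm e_i\}$ of
$$A_\xi=\{s<\infty\}\cap\bigcap_{N\ge1}\bigcup_{j\ge1}\Big\{c:\sup_{0<\lambda<1/j}\big(s(c+\lambda\xi)+N\lambda\big)\le s(c)\Big\}.$$
These sets are Borel, because $s$ and the suprema are lower semicontinuous. At each point of $A_\xi$, the real-valued function $\arctan s$ has one-sided derivative $-\infty$ in the direction $\xi$. By the Denjoy--Young--Saks theorem \cite[Chapter IX]{Saks}, an arbitrary real function of one variable has right derivative $-\infty$ only on a null set. So $A_\xi$ meets every line parallel to $\xi$ in a null set, and (ii) follows from Fubini's theorem.

For (iii), let $x\in\Sigma$ and let $\lambda>0$ be small. By Lemma \ref{steep}, \eqref{ST} and the continuity of $V$, we have $x+c\in\Rs\setminus\Rs^\K$ for all $c$ near $\lambda\xi$. By (ii), almost all of these histories are regular.

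The final assertions follow from Remark \ref{cover} and Lemma \ref{trans}, since $\Lip_N$ is invariant under addition of constants.
\end{proof}

\section{Sharpness of the conditions on the delay}

In this section we fix $M,L,\tau>0$ and $0<\mu<M$. A system is called \emph{admissible} if it has the form \eqref{point} and satisfies $(H_1)$--$(H_4)$ and $(H_5')$ with these constants. Numerical subscripts on $x,y,z,w,\nu$ denote coordinates, and $a^\pm=\max\{\pm a,0\}$. We put
$$\epsilon_0=\tau-\frac\mu{LM}.$$

\begin{thm}\label{ex1}
If $L\tau\ge\mu/M$, there is an admissible system in $\R^2$ with $\Rs=X$ for which $T$ is not semiconcave in $\Rs_M\setminus\Rs^\K$. If $L\tau>\mu/M$, then $T$ is not even continuous there.
\end{thm}

\begin{thm}\label{ex2}
Let $L\tau\ge\mu/M$ and $L\tau>1/e$. There is $\epsilon>0$ with the following property. Let $\psi:[-1,1]\to[0,\epsilon]$ be Lipschitz, or merely lower semicontinuous if $L\tau>\mu/M$. Then there are an admissible system in $\R^4$, a nonempty open set $D\subset\R^4$ and a constant $T_0$ such that
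\begin{equation}\label{formula}
T(x)=T_0-\frac2Mx_1(0)-x_4(0)+\psi(x_3(0))>0
\end{equation}
for all $x\in X$ with values in $D$.
\end{thm}

Both examples use the same dynamics near the target. For $n\in\{2,4\}$, let $Q=[-1,1]^{n-2}$ and
\begin{equation}\label{target}
\K=\big(\{0\}\times\{-r\}\times Q\big)+\overline B_r(0),
\end{equation}
where the factor $Q$ is absent if $n=2$. This set is convex, satisfies $(H_5')$, and
\begin{equation}\label{top}
\K\cap\{z_2\ge0\}=\{0\}\times\{0\}\times Q.
\end{equation}

\begin{lem}\label{terminal}
Let $L\tau\ge\mu/M$. There is an admissible system $(f_1,U_1)$ with target \eqref{target} and $\sigma=r\le M\tau$, such that $Me_1\in U_1$,
\begin{equation}\label{f1}
f_1(z,Me_1)=Me_1,\qquad f_1(z,w)\cdot e_2\ge-(\mu+Lz_1)^+\quad(w\in U_1),
\end{equation}
and $f_1$ does not depend on $z$ in $\{z_1\le-2M\tau\}$.
\end{lem}

\begin{proof}
Let $\bar\mu=(\mu+M)/2$ and $r=\min\{(\bar\mu-\mu)/(2L),M\tau\}$. Choose a smooth $\phi:\R\to[-1,M/\bar\mu]$ with $0\le\phi'\le L/\mu$, which equals $1+Ls/\mu$ for $s\in[-\mu/L,0]$ and is constant on $(-\infty,-2\mu/L]$. Set
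$$U_1=\{w:|w|\le\bar\mu,\ w_2\ge-\mu\}\cup\{Me_1\},\qquad f_1(z,w)=w+(1-\phi(z_1))\,w_2^-\,e_2.$$
The second component of $f_1$ is $w_2^+-\phi(z_1)w_2^-$, and $w_2^-\le\mu$. This gives \eqref{f1} and $(H_1)$--$(H_3)$. The last assertion holds because $\mu/L\le M\tau$.

To check $(H_4)$, let $z\in\K_r\setminus\K$ and $\nu=(z-\pi(z))/d_\K(z)$. By \eqref{target}, $|z_1|\le2r|\nu_1|$. The vector $w=-\mu\nu-(\bar\mu-\mu)\sgn(\nu_1)e_1$ belongs to $U_1$, and
$$f_1(z,w)\cdot\nu\le-\mu-(\bar\mu-\mu)|\nu_1|+L|z_1|\le-\mu.\qedhere$$
\end{proof}

We record a simple estimate. Suppose that, on an interval $[t',t'']$ with $t'\le t_*$,
\begin{equation}\label{hyp}
y_2'(t)\ge-(\mu+Ly_1(t-\tau))^+,\qquad y_1(t-\tau)\le M\big((t-t_*)^+-\tau\big).
\end{equation}
If $\epsilon_0\ge0$, then $y_2'(t)\ge-LM(t-t_*-\epsilon_0)^+$, and so
\begin{equation}\label{fall}
y_2(t)\ge y_2(t')-\frac{LM}2\big((t-t_*-\epsilon_0)^+\big)^2,\qquad t\in[t',t''].
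\end{equation}

\begin{proof}[Proof of Theorem \ref{ex1}]
Take the system built in Lemma \ref{terminal}, with $n=2$. From any history one can move horizontally to $\{z_1=0\}$, rest for a time $\tau$, and then move vertically to $\K$. Thus $\Rs=X$.

Let $x(s)=M(s-1)e_1$. Every trajectory from $x+\lambda e_2$ satisfies $y_1(t)\le M(t-1)$, so \eqref{hyp} holds with $t'=0$ and $t_*=1$. By \eqref{top} and \eqref{fall},
$$T(x)\ge1,\qquad T(x+\lambda e_2)\ge1+\epsilon_0\quad(\lambda>0).$$
The constant control $Me_1$ gives $T(x)=1$ and, for small $\lambda>0$,
$$T(x-\lambda e_2)\le1-\frac1M\sqrt{2r\lambda-\lambda^2}.$$
If $T$ were semiconcave, then $T(x-\lambda e_2)-C\lambda^2$ would be concave on some interval $[0,\lambda_0]$ and would lie above its chord. This contradicts the last inequality. If $\epsilon_0>0$, then $T$ is discontinuous at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex2}]
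The first coordinate serves as a clock. The system first erases $y_2$. It then lets the controller increase $y_4$ at a cost in time. Finally it sets $y_2$ equal to a penalty, which is positive if $y_4<\psi(y_3)$.

Put $v=M/2$. Let $\epsilon=\frac12\min\{1,\epsilon_0\}$ if $\epsilon_0>0$, and $\epsilon=\frac12$ if $\epsilon_0=0$.

\emph{Step 1: an equation which erases its datum.} Fix $L'\in(1/(e\tau),L)$. Since $L'\tau>1/e$, every solution of $\Phi'(t)=-L'\Phi(t-\tau)$ has arbitrarily large zeros \cite[Chapter 2]{GL}. The solution with history $1$ has negative derivative at its first zero, so it is negative at some time $t_1$. Consider now
\begin{equation}\label{Phi}
\Phi'(t)=-b(t)\Phi(t-\tau),\qquad\Phi=1\text{ on }[-\tau,0],
\end{equation}
with $0\le b\le L'$. The value $\Phi(t_1)$ depends continuously on $b\in L^1(0,t_1)$. It is therefore negative for some $b\in C_c^\infty(0,t_1)$, while it equals $1$ for $b=0$. Multiplying this $b$ by a suitable number in $(0,1)$, we obtain $\Phi(t_1)=0$. We fix these $b$ and $\Phi$.

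\emph{Step 2: the penalty.} The set $Z=\{(z_3,z_4)\in Q:z_4\ge\psi(z_3)\}$ is compact. Let $\Delta$ be a regularized distance from $Z$ \cite[Chapter VI, Theorem 2]{Stein}. It is comparable to $d_Z$, it is smooth off $Z$, and there $|D^k\Delta|\le C_kd_Z^{1-k}$. Hence $\Delta^2\in C^{1,1}$. Let $G$ be a large multiple of $\Delta^2$ times a nonnegative smooth cutoff equal to $1$ on $Q$. Then $G\ge0$ is a compactly supported $C^{1,1}$ function which vanishes on $Z$. For $|z_3|\le1$ and $-\epsilon<z_4<\psi(z_3)$, it satisfies
\begin{equation}\label{G}
G(z_3,z_4)>0,\qquad\epsilon_0+\sqrt{\frac{2G(z_3,z_4)}{LM}}\ge\psi(z_3)-z_4.
\end{equation}
If $\epsilon_0>0$, the second inequality holds because $2\epsilon\le\epsilon_0$. If $\epsilon_0=0$, it follows from $\psi(z_3)-z_4\le(1+\Lip(\psi))\,d_Z(z_3,z_4)$.

\emph{Step 3: the system.} For a large $A>2M\tau$, choose a smooth $\zeta:\R\to[0,1]$ with $0\le2M\zeta'\le L$, equal to $0$ on $(-\infty,-A]$ and to $1$ on $[-2M\tau,\infty)$. Let $\bar s$ solve
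$$\bar s'(t)=v+(M-v)\zeta(\bar s(t-\tau)),\qquad\bar s(t)=-A+vt\text{ on }[-\tau,0],$$
and let $t_0>2\tau$ be its zero. Since $v\le\bar s'\le M$, we have $\bar s(t-\tau)\ge-2M\tau$ for $t\ge t_0-\tau$. Hence $\bar s(t)=M(t-t_0)$ for these $t$, and
\begin{equation}\label{sbar}
\bar s(t-\tau)\le M\big((t-t_0)^+-\tau\big),\qquad t\ge0.
\end{equation}

In $(-\infty,-A-M(t_0+1))$ take three compact intervals $I_1=[a_1,a_1+vt_1]$, $I_2$, $I_3$, ordered from left to right and separated by gaps longer than $v\tau$. Let $p,q\ge0$ be smooth, supported in $I_2$ and $I_3$ respectively, with $\int p=\int q=v$. Let $\chi$ be smooth, with $|\chi'|\le1$, $|\chi|\le2\epsilon_1$, and $\chi(s)=s$ for $|s|\le\epsilon_1$. For $\lambda\in[0,1]$ define
$$f_0(z,\lambda)=ve_1-b\Big(\frac{z_1-a_1}v\Big)\chi(z_2)e_2+\lambda p(z_1)(e_4-ve_1)+q(z_1)G(z_3,z_4)e_2.$$
The last three terms have disjoint supports. The term containing $b$ has size at most $2L'\epsilon_1$ and Lipschitz constant at most $L'+2\epsilon_1\max|b'|/v$. If $I_2$ and $I_3$ are long, then $p$ and $q$ can be taken arbitrarily small in $C^1$. Choosing also $\epsilon_1>0$ small, we arrange that $p\le1/2$, $|f_0|\le M$, and $f_0$ is $L$-Lipschitz in $z$.

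With the target \eqref{target} and $U=U_1\times[0,1]$, set
$$f(z,w,\lambda)=(1-\zeta(z_1))f_0(z,\lambda)+\zeta(z_1)f_1(z,w).$$
Where $0<\zeta<1$, both $f_0$ and $f_1$ are independent of $z$, so $|D_zf|\le2M\zeta'\le L$. On $\K_r$ we have $f=f_1$. Thus the system is admissible. Let
$$D=\{z:z_1<a_1,\ |z_2|\max|\Phi|<\epsilon_1,\ |z_3|<1,\ -\epsilon<z_4<0\}.$$

\emph{Step 4: the motion until $y_1=-A$.} Let $x$ take values in $D$, and fix any control. Let $t_c$ be the first time at which $y_1=-A$. Up to this time the dynamics is $f_0$. Hence $v/2\le y_1'\le v$, $y_3=x_3(0)$, and $y\notin\K$. In particular $t_c<\infty$. Since $(y_1+vy_4)'=v$,
\begin{equation}\label{tc}
t_c=\beta-\frac{A+x_1(0)}v,\qquad\beta:=y_4(t_c)-x_4(0)=\int_0^{t_c}\lambda(t)\,p(y_1(t-\tau))\,dt\ge0.
\end{equation}
For $\lambda\equiv1$ we have $\beta\ge\frac1v\int p=1$. Switching $\lambda$ from $1$ to $0$ at a suitable time, we can therefore obtain any $\beta\in[0,1]$.

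Let $t_a>\tau$ be the time at which $y_1(t_a-\tau)=a_1$. On $[0,t_a]$ we have $y'=ve_1$. On $[t_a,t_a+t_1]$ we have $y_1'=v$ and $y_2'(t)=-b(t-t_a)\chi(y_2(t-\tau))$. By uniqueness, $y_2(t)=x_2(0)\Phi(t-t_a)$ on this interval. So $y_2$ vanishes at $t_a+t_1$, and it remains $0$ until $y_1(t-\tau)$ enters $I_3$.

Whenever $y_1(t)\in I_3$, the point $y_1(t-\tau)$ lies to the right of $I_2$. At such times $y_1'(t)=v$ and $y_4(t)=y_4(t_c)$. Since $\int q=v$, integration of the equation for $y_2$ gives
\begin{equation}\label{height}
y_2(t_c)=G(x_3(0),x_4(0)+\beta).
\end{equation}
Moreover, $y_1(t_c+s)=-A+vs$ for $s\in[-\tau,0]$.

\emph{Step 5: the arrival time.} We have $f\cdot e_1\le v+(M-v)\zeta(z_1)$, and the right-hand side is nondecreasing in $z_1$. The method of steps then gives $y_1(t_c+t)\le\bar s(t)$ for $t\ge-\tau$, with equality if $w\equiv Me_1$.

For $t\in[t_c,t_c+t_0+1]$, the speed bound gives $y_1(t-\tau)\ge-A-M(t_0+1)$, and in this region $f_0=ve_1$. By \eqref{f1} and \eqref{sbar}, conditions \eqref{hyp} hold on this interval with $t_*=t_c+t_0$. By \eqref{fall} and \eqref{height}, on $[t_c,t_*)$ we have $y_2\ge0$, while $y_1<0$. So, by \eqref{top}, the target is not reached before $t_*$.

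Put $\beta_*=\psi(x_3(0))-x_4(0)\in(0,1)$. If $\beta<\beta_*$, then \eqref{fall}, \eqref{G} and \eqref{height} show that $y_2>0$ on $[t_c,t_*+\beta_*-\beta)$. In view of \eqref{tc}, every control therefore satisfies
$$\theta(x,u)\ge t_*+(\beta_*-\beta)^+\ge t_0+\beta_*-\frac{A+x_1(0)}v.$$
Equality holds for $\beta=\beta_*$ and $w\equiv Me_1$, because then $y(t_*)=(0,0,x_3(0),\psi(x_3(0)))\in\K$. This is \eqref{formula}, with $T_0=t_0-A/v$.
\end{proof}

\begin{cor}\label{class}
Let $M,L,\tau>0$ and $0<\mu<M$, and consider admissible systems in all dimensions.
\begin{itemize}
\item[(a)] $T$ is semiconcave in $\Rs_M\setminus\Rs^\K$ for all of them if and only if $L\tau<\mu/M$.
\item[(b)] $T$ is semiconcave in a relatively open dense subset of $\Rs_M\setminus\Rs^\K$ for all of them if and only if $L\tau<\mu/M$ or $L\tau\le1/e$.
\end{itemize}
\end{cor}

\begin{proof}
Sufficiency is given by Theorems \ref{main} and \ref{generic}, and necessity in (a) by Theorem \ref{ex1}. For necessity in (b), apply Theorem \ref{ex2} to $\psi(s)=\frac\epsilon2\sum_{k\ge1}2^{-k}|s-s_k|$, where $(s_k)$ is dense in $[-1,1]$. This function has a convex corner in every interval, so it is semiconcave on none. The $M$-Lipschitz histories with values in $D$ form a nonempty relatively open subset of $\Rs_M\setminus\Rs^\K$. Each nonempty relatively open subset of it contains a segment parallel to $e_3$, and by \eqref{formula} $T$ is not semiconcave on this segment.
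\end{proof}

\section{Conclusions}

A delay can destroy the semiconcavity of the minimum time in two ways. It reduces the Petrov margin from $\mu$ to $\mu-LM\tau$, and semiconcavity on all reachable $M$-Lipschitz histories ending outside the target is guaranteed while this margin is positive. It can also make trajectories from translated histories merge, which is impossible for $L\tau\le1/e$. For targets with the interior sphere property, semiconcavity can fail throughout an open set only when both effects are possible. Corollary \ref{class} shows that, for $\mu<M$, neither condition can be relaxed.

We have not examined sharpness in the extreme case $\mu=M$, nor the least dimension in which Theorem \ref{ex2} holds. It would also be natural to use \eqref{SC} to derive sensitivity relations for time-optimal control with delay.

\end{document}
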